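# How far linear independence can be weakened in an inexact restoration derivative-free filter method

Claude

*Autonomous unpublished manuscript*

**Abstract** The derivative-free filter method of Echebest, Schuverdt and Vignau moves in the null space of a simplex Jacobian. It is known to reach KKT points under the linear independence constraint qualification. We study how far this hypothesis can be weakened, for bounded runs with vanishing tolerances. At a feasible point in $\mathbb R^n$, let $r<n$ be the rank of the Jacobian and let $s$ be the number of constraints that are linearly independent as functions. If all uniformly poised interpolation sets are allowed, the KKT conditions are guaranteed if and only if $s=r$. For random sets with a density and analytic constraints, the threshold moves to $s<n$. When $s\ge n$, almost surely no optimization step is taken. When $s<n$, a local error bound almost surely suffices, provided that the interpolation radii are at least proportional to the infeasibility. With exact derivatives the same method can fail on such problems. Examples show that the positive result is false for any fixed stencil, for $C^\infty$ constraints, and for radii given by a higher power of the infeasibility.

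**Keywords** Derivative-free optimization · Filter methods · Inexact restoration · Constraint qualifications · Random interpolation

**Mathematics Subject Classification** 65K05 · 90C30 · 90C56

## 1 Introduction

We consider the equality constrained problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth but only their values can be computed. The feasible set $\Omega$ is assumed nonempty. We write $J_c$ for the Jacobian of $c$ and $h(x)=\|c(x)\|$ for the infeasibility.

Inexact restoration methods alternate between a step that reduces $h$ and a step that reduces $f$ on a linearization of the constraints. Gonzaga, Karas and Vanti [13] coupled the two steps through a filter. The methods in [6,11] dispense with the derivatives of $f$. Echebest, Schuverdt and Vignau [10] also dispense with those of $c$. Their Derivative-Free Filter algorithm (DFF) replaces $J_c$ by a matrix obtained from linear interpolation and moves in its null space. They obtain a quasi-stationary point, that is, a feasible limit of a subsequence along which the computed projected gradient tends to zero. By [10, Theorem 2], this is a Karush-Kuhn-Tucker (KKT) point if the linear independence constraint qualification (LICQ) holds there.

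With exact derivatives less is needed. The weakest constraint qualification associated with approximate gradient projection was identified in [2]. For equalities it amounts to locally constant rank of $J_c$. Stronger sequential optimality conditions for inexact restoration are obtained in [3]. For augmented Lagrangian methods [1] it is enough to have the *error bound* at the limit point $\bar x$: for some $\kappa>0$,

$$\operatorname{dist}(x,\Omega)\le\kappa\,h(x)\quad\text{for all $x$ near $\bar x$}. \tag{2}$$

These results do not transfer to DFF, because a small perturbation of a rank-deficient matrix can destroy its null space (see [5] for noisy Jacobians). Interpolation errors, however, are not arbitrary perturbations. We show that their effect depends on two integers attached to a feasible point $\bar x$:

$$r=\operatorname{rank}J_c(\bar x),\qquad s=\dim\operatorname{span}\{c_1,\dots,c_m\}.$$

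In the definition of $s$, functions that agree near $\bar x$ are identified. Thus $r\le s\le m$, and LICQ means $r=m$. If $r=n$ then $\bar x$ is a KKT point for every objective, so suppose $r<n$. Our results concern the asymptotic form of DFF stated in Section 2. As in [10], the positive ones assume that the iterates are bounded and that the restoration phase does not fail.

1. *Arbitrary uniformly poised sets* (Theorem 1). The KKT conditions are guaranteed at $\bar x$ if and only if $s=r$. If $s>r$, suitable sets make DFF stop at $\bar x$ for every objective whose gradient at $\bar x$ avoids one hyperplane. In particular, constant rank is not enough.

2. *Random sets with a density, and analytic constraints* (Theorems 2 and 3). If $s\ge n$, almost surely DFF never takes an optimization step. Suppose instead that $s<n$, as happens whenever $m<n$, and that the radii are at least proportional to the infeasibility of the restored points. Then, almost surely, every feasible accumulation point satisfying (2) is a KKT point. Condition (2) is exactly what is needed for restoration steps to exist near $\bar x$ (Lemma 3).

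3. *Limits of the positive result* (Section 5). It fails for every fixed stencil, for radii of size $h^{1+\nu}$ with any $\nu>0$, and for $C^\infty$ constraints. It also fails for exact derivatives. On a quadratic problem in three variables, the method with the true Jacobian converges to a non-KKT point, while the method with random interpolation converges to the solution.

Degeneracy can also be treated by changing the algorithm, for example by identifying the rank of $J_c$ [15]. Here no rank is estimated and nothing is regularized. Random models and directions are well established in derivative-free optimization [4,14], and random differences of the constraints are used in [16,18] to make iterations cheaper. In the present work their role is to weaken the constraint qualification. We know of no earlier result of this kind.

Section 2 states the hypotheses and the algorithm. Section 3 gives the properties of its two phases that we need. The main theorems are in Section 4, the examples in Section 5, and final comments in Section 6.

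**Notation.**

- $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.
- $P_K$ is the orthogonal projection onto a subspace $K$.
- For an iterate $x^k$ we write $f_k=f(x^k)$ and $h_k=h(x^k)$.

## 2 Derivative-Free Filter Algorithm

For $\Lambda\ge1$, let $\mathcal U_\Lambda$ be the set of nonsingular matrices $U=[u_1\ \cdots\ u_n]$ with $\|u_i\|\le1$ and $\|U^{-1}\|\le\Lambda$. A center $z$, a radius $\Delta>0$ and a *stencil* $U\in\mathcal U_\Lambda$ define the interpolation set $\{z,z+\Delta u_1,\dots,z+\Delta u_n\}$. The *simplex Jacobian* $A=A(z,\Delta,U)$ is determined by

$$Au_i=\frac{c(z+\Delta u_i)-c(z)}{\Delta},\qquad i=1,\dots,n.$$

Consequently

$$\ker A(z,\Delta,U)=\Big\{Ua:\ \sum_{i=1}^n a_i\big(c(z+\Delta u_i)-c(z)\big)=0\Big\}. \tag{3}$$

The simplex gradient of $f$ is defined in the same way.

**General hypotheses.** These are assumed throughout.

**(H1)** The gradients of $f,c_1,\dots,c_m$ are locally Lipschitz on $\mathbb R^n$.

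**(H2)** At iteration $k$ the algorithm uses $A_k=A(z^k,\Delta_k,U_k)$, where $U_k\in\mathcal U_\Lambda$ for a fixed $\Lambda$ and $\Delta_k\to0$. It also uses a simplex gradient $g_k$ of $f$ at $z^k$, computed on sets with the same two properties, possibly the same sets.

A pair $(a,b)$ *forbids* $x$ if $f(x)\ge a$ and $h(x)\ge b$. A set of pairs forbids $x$ if one of its members does.

**Algorithm 1.** *DFF with the linear trust region step of [10].*

Given $x^0\in\mathbb R^n$, $\alpha,\eta\in(0,1)$, $\beta,t_{\min}>0$ and positive numbers $\tau_k\to0$. Set $F_0=\emptyset$. For $k=0,1,\dots$:

*Step 1.* Let $\overline F_k=F_k\cup\{(f_k-\alpha h_k,(1-\alpha)h_k)\}$.

*Step 2 (Restoration phase).* If $h_k=0$, let $z^k=x^k$. Otherwise find $z^k$, not forbidden by $\overline F_k$, with $h(z^k)<(1-\alpha)h_k$ and $\|z^k-x^k\|\le\beta h_k$. Stop if none is found.

*Step 3 (Optimization phase).* Compute $A_k$, $g_k$ and $d_k=-P_{\ker A_k}g_k$, and choose $t_k\ge t_{\min}$. Try $t=t_k,t_k/2,\dots$ as long as $t\|d_k\|>\tau_k$. Let $x^{k+1}$ be the first trial point $y=z^k+td_k/\|d_k\|$ that is not forbidden by $\overline F_k$ and satisfies

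$$f(z^k)-f(y)>\eta\,t\|d_k\|. \tag{4}$$

If there is none, let $x^{k+1}=z^k$.

*Step 4 (Filter update).* If $h_k>0$ and $f_{k+1}\ge f_k$, let $F_{k+1}=\overline F_k$ and call $k$ an *$h$-iteration*. Otherwise let $F_{k+1}=F_k$.

This combines Algorithms 1 and 3 of [10], with three conventions suited to an asymptotic analysis.

- We omit the stopping test, which declares convergence when $h_k=0$ and both the radii and $\|d_k\|$ are small.
- The backtracking tolerance tends to zero. In [10] it is a constant, which the analysis there disregards.
- When no step is found at a feasible point, [10] repeats Step 3 with smaller radii. We count each repetition as an iteration.

The radii in [10] satisfy

$$\Delta_k\le\beta\min\{\max\{h_k,H_k\},\delta_k\}, \tag{5}$$

where $H_k\in(0,1]$ is the filter slack and $\delta_k\to0$ is prescribed. This rule is covered by (H2).

By a *bounded run* we mean an infinite run in which $\{x^k\}$ is bounded. Then $\{z^k\}$ is bounded too, and the usual interpolation estimate [8, Ch. 2] gives

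$$e_k:=\max\{\|g_k-\nabla f(z^k)\|,\ \|A_k-J_c(z^k)\|\}\to0. \tag{6}$$

Let $\mathcal H$ be the set of $h$-iterations. A bounded run has the following properties.

**Fact 1.** If $j\in\mathcal H$ and $l>j$, then $f_l<f_j-\alpha h_j$ or $h_l<(1-\alpha)h_j$. The same holds for $l=j+1$ whenever $h_j>0$.

**Fact 2.** There is $N>0$ with $|f(z^k)-f_k|\le Nh_k$ and $f_{k+1}\le f_k+Nh_k$ for all $k$. If $k\notin\mathcal H$, then $f_{k+1}\le f_k$.

**Fact 3.** The rectangles $R_j=[f_j-\alpha h_j,f_j]\times[(1-\alpha)h_j,h_j]$, $j\in\mathcal H$, are pairwise disjoint.

The first two facts follow from the acceptance rules and (H1). The third follows from the first, and is the standard area argument for filters [12].

**Lemma 1** *In a bounded run, let $M_k=\sup\{h_j:j\in\mathcal H,\ j\ge k\}$, with $\sup\emptyset=0$, and let $C=N/\alpha$. Then $M_k\to0$, the sequence $\{f_k\}$ has a limit $f^*$, and $f_k\ge f^*-CM_k$ for all $k$.*

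*Proof.* The rectangles $R_j$ lie in a bounded set, so $\sum_{j\in\mathcal H}h_j^2<\infty$ and $M_k\to0$.

Let $l>k$ with $f_l>f_k$, and let $j_1$ be the last index in $[k,l)$ with $f_{j_1}<f_l$. Then $f_{j_1+1}\ge f_l$, so $j_1\in\mathcal H$ and $f_l\le f_{j_1}+Nh_{j_1}$. If $f_{j_1}>f_k$, repeat with $j_1$ in place of $l$. This gives $h$-iterations $j_1>\dots>j_q\ge k$ with $f_{j_1}>\dots>f_{j_q}$ and $f_{j_q}\le f_k$. By Fact 1, $h_{j_i}<(1-\alpha)h_{j_{i+1}}$. Hence

$$f_l\le f_k+N\sum_{i=1}^q h_{j_i}\le f_k+CM_k .$$

It follows that $\limsup_l f_l\le f_k+CM_k$ for every $k$, which proves the remaining assertions. □

**Lemma 2** *In a bounded run, for each $\theta\in(0,1)$ there are infinitely many $k$ with $h_k<k^{-\theta}$.*

*Proof.* Suppose that $h_k\ge k^{-\theta}$ for all $k\ge k_0$, and consider the iterations $k_0,\dots,K$. The rectangles of the $h$-iterations among them lie in $I\times[(1-\alpha)K^{-\theta},\sup_k h_k]$, where $I$ is a fixed bounded interval. The integral of $(a,b)\mapsto1/b$ over this set is $O(\log K)$. Over $R_j$ it equals $\alpha h_j\log\frac1{1-\alpha}$.

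By Facts 2 and 3, the increases of $f_k$ in these iterations add up to $O(\log K)$. Since $\{f_k\}$ is bounded, so do the decreases. Thus only $O(K^\theta\log K)$ of the iterations satisfy $f_{k+1}<f_k-\alpha h_k$. The others satisfy $h_{k+1}<(1-\alpha)h_k$, and at most $O(\log K)$ of those can be consecutive. Therefore $K=O(K^\theta\log^2K)$, which is false. □

## 3 Internal algorithms

### 3.1 Restoration phase

We allow any procedure in Step 2. The following elementary observation shows why (2) is the natural target for a convergence theorem.

**Lemma 3** *The error bound (2) holds at $\bar x\in\Omega$ if and only if there is $\beta>0$ such that every infeasible $x$ near $\bar x$ admits a point $z$ with $h(z)<(1-\alpha)h(x)$ and $\|z-x\|\le\beta h(x)$.*

*Proof.* Under (2), take $\beta=\kappa$ and let $z$ be a nearest feasible point. Conversely, apply the step repeatedly, starting at $x$. The total length of the steps is at most $\beta h(x)/\alpha$. So, for $x$ close to $\bar x$, the process stays where it is defined. It reaches or converges to a feasible point, and (2) holds with $\kappa=\beta/\alpha$. □

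### 3.2 Optimization phase

A random null space may be almost orthogonal to $g_k$ infinitely often by chance. Knowing that $d_k\to0$ along one subsequence is therefore not enough for our purpose. We need it along every asymptotically feasible subsequence. A conclusion of this type is proved in [13] for exact derivatives and a slightly larger filter. We give a direct proof for Algorithm 1.

**Lemma 4** *In a bounded run, if $h_k\to0$ along an infinite set $\mathcal K$, then $d_k\to0$ along $\mathcal K$.*

*Proof.* We first claim that there are arbitrarily small $\nu>0$ for which no $F_k$ forbids any point $y$ with

$$f(y)<f^*-(C+1)\nu\quad\text{and}\quad h(y)\le\nu. \tag{7}$$

If $\mathcal H$ is finite, take $\nu$ smaller than all the numbers $(1-\alpha)h_j$, $j\in\mathcal H$. Otherwise, since $M_k\to0$, infinitely many $i\in\mathcal H$ satisfy $h_i=M_i$. Take $\nu=h_i$ for such an $i$, and let $j\in\mathcal H$. If $j\ge i$, Lemma 1 gives $f_j-\alpha h_j\ge f^*-(C+1)\nu$. If $j<i$, Fact 1 gives $f_j-\alpha h_j>f_i\ge f^*-C\nu$ or $(1-\alpha)h_j>\nu$. In each case the pair of iteration $j$ does not forbid $y$, as claimed.

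Now suppose, after shrinking $\mathcal K$, that $\|d_k\|\ge\varepsilon>0$ on $\mathcal K$. Put $y_k(t)=z^k+td_k/\|d_k\|$. Since $g_k^Td_k=-\|d_k\|^2$ and $A_kd_k=0$, there is $L>0$ such that, for $0<t\le1$,

$$f(y_k(t))\le f(z^k)-t\|d_k\|+te_k+Lt^2,\qquad h(y_k(t))\le h_k+te_k+Lt^2 .$$

Fix $\nu$ as in the claim and so small that $\bar t=\sqrt{\nu/(2L)}$ satisfies

$$\bar t\le\min\{1,t_{\min}\},\qquad L\bar t<(1-\eta)\varepsilon,\qquad \eta\varepsilon\bar t/2>(C+1)\nu .$$

The sequence $t_k,t_k/2,\dots$ has a term $t\in(\bar t/2,\bar t]$. Along $\mathcal K$ we have $e_k,\tau_k,h_k\to0$ and $f(z^k)\to f^*$. So, for large $k\in\mathcal K$, we have $t\|d_k\|>\tau_k$ and $y_k(t)$ satisfies (4) and (7). The temporary pair does not forbid $y_k(t)$ either, because $f_k-\alpha h_k\to f^*$.

Step 3 therefore accepts this step or a longer one, and $f_{k+1}<f(z^k)-\eta\varepsilon\bar t/2$. This contradicts $f_{k+1}\to f^*$. □

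## 4 Convergence Results

### 4.1 Arbitrary interpolation sets

The equality $s=r$ says that LICQ holds after discarding constraints that are, near $\bar x$, linear combinations of the others with constant coefficients. The next theorem shows that [10, Theorem 2] extends to this case and, when $r<n$, to no other.

**Theorem 1** *Let $\bar x$ be a feasible point with $r<n$.*

*(a) If $s=r$ and $\bar x$ is an accumulation point of a bounded run, then $\bar x$ is a KKT point.*

*(b) If $s>r$, there is a unit vector $\hat q$, depending only on $c$ and $\bar x$, with the following property. For every $f$ with $\nabla f(\bar x)^T\hat q\neq0$, there are interpolation sets satisfying (H2) and (5), the same for $f$ and $c$, for which the run started at $\bar x$ has $d_k=0$ and $x^k=\bar x$ for all $k$.*

*Proof.* (a) Let $\hat c$ consist of $r$ constraints whose gradients at $\bar x$ are independent. Near $\bar x$, each $c_i$ is a constant linear combination of them. Along a subsequence with $x^k\to\bar x$ we have $z^k\to\bar x$, and (3) eventually gives $\ker A_k=\ker\hat A_k$, where $\hat A_k$ is the simplex Jacobian of $\hat c$. The matrices $\hat A_k$ converge to $J_{\hat c}(\bar x)$, which has full row rank, so the projections onto their null spaces converge. Lemma 4 shows that $\nabla f(\bar x)$ is orthogonal to $\ker J_{\hat c}(\bar x)$. This is the KKT condition.

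(b) We shall find poised sets on which $f$ is proportional to a combination of the constraints. Assume $\bar x=0$.

Since $s>r$, some $\psi=\lambda^Tc$ has $\nabla\psi(0)=0$ and is not identically zero on any neighborhood of $0$. By (H1), $\psi(x)=O(\|x\|^2)$. Hence $|\psi(x)|/\|x\|^{3/2}$ attains a positive maximum over $0<\|x\|\le1/(k+1)$, say at $q_k$. Put $\Delta_k=\|q_k\|$ and $\hat q_k=q_k/\Delta_k$, and pass to a subsequence with $\hat q_k\to\hat q$. The functions $\psi_k(u)=\psi(\Delta_ku)/\psi(q_k)$ satisfy

$$\psi_k(\hat q_k)=1,\qquad|\psi_k(u)|\le\|u\|^{3/2}\quad\text{for }\|u\|\le1. \tag{8}$$

Let $f$ be as in the statement. Shifting and scaling $f$ does not affect the equation $d_k=0$. So we may assume that $f(0)=0$ and that $v=\nabla f(0)$ is a unit vector. Put

$$\sigma=|v^T\hat q|>0,\qquad\rho=\frac1{16n},\qquad\omega=2\sigma\rho^{3/2}\le\rho .$$

The functions $\tilde f_k(u)=f(\Delta_ku)/\Delta_k$ converge to $v^Tu$ uniformly on the unit ball. Define

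$$\phi_k(u)=\tilde f_k(u)-\tilde f_k(\hat q_k)\psi_k(u),$$

which vanishes at $0$ and at $\hat q_k$.

Let $b_1,\dots,b_{n-1}$ be an orthonormal basis of $v^\perp$. At $u=\rho b_i\pm\omega v$, the first term of $\phi_k$ tends to $\pm\omega$. By (8), the second has absolute value at most $(\sigma+o(1))2^{3/4}\rho^{3/2}$, and $2^{3/4}<2$. So, for large $k$, $\phi_k$ has opposite signs at these two points. It therefore has a zero $u_i=\rho b_i+\xi_iv$ with $|\xi_i|\le\omega$.

The columns of $U_k=[u_1\ \cdots\ u_{n-1}\ \hat q_k]$ have norm at most one. Since $\sqrt n\,\omega/\rho=\sigma/2$, for large $k$ we have

$$|\det U_k|=\rho^{n-1}\Big|v^T\hat q_k-\rho^{-1}\sum_{i<n}\xi_i\,b_i^T\hat q_k\Big|\ge\rho^{n-1}\Big(|v^T\hat q_k|-\frac\sigma2\Big)\ge\frac{\rho^{n-1}\sigma}{4}.$$

Thus $U_k\in\mathcal U_\Lambda$ with $\Lambda$ depending only on $n$ and $\sigma$.

On the set $\{0,\Delta_ku_1,\dots,\Delta_ku_{n-1},q_k\}$, the function $f$ equals $(f(q_k)/\psi(q_k))\,\lambda^Tc$. Hence $g_k$ is a multiple of $A_k^T\lambda$, and $d_k=0$. The iterate does not move and the filter stays empty, so $H_k=1$. Passing to a further subsequence and renumbering, we can make the radii smaller than any prescribed positive sequence, which gives (5). □

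**Remark 1** The gradients for which $\bar x$ is a KKT point form a subspace of dimension $r<n$. So part (b) produces a non-KKT limit for almost every value of $\nabla f(\bar x)$. The conventions of Section 2 play no role here. Whatever its positive tolerances, the algorithm exactly as stated in [10] declares convergence at $\bar x$ when given one sufficiently small set of this family.

### 4.2 Random interpolation sets

In this subsection and the next we add two hypotheses.

**(H3)** The function $c$ is real analytic on $\mathbb R^n$.

**(H4)** The stencil $U_k$ is drawn from a fixed probability distribution $\mu$ on $\mathcal U_\Lambda$ that has a density in $\mathbb R^{n\times n}$. It is independent of the $\sigma$-algebra $\mathcal G_k$ generated by everything determined before the draw, including $z^k$ and $\Delta_k$.

One may take the uniform distribution on $\mathcal U_\Lambda$ for any $\Lambda>1$. The choices left free in Algorithm 1 are assumed measurable.

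Let $V=\operatorname{span}\{c_1,\dots,c_m\}$. By (H3), $s=\dim V$ at every feasible point. Since $\Omega\ne\emptyset$, the only constant function in $V$ is zero.

**Lemma 5** *If $w_1,\dots,w_q$, with $q\le n$, are linearly independent analytic functions on $\mathbb R^n$, then the $q\times n$ matrix $[w_j(u_i)]$ has rank $q$ for almost every $U$.*

*Proof.* The vectors $(w_1(u),\dots,w_q(u))$, $u\in\mathbb R^n$, span $\mathbb R^q$. So the leading $q\times q$ minor is an analytic function of $U$ that is not identically zero. Its zero set has measure zero. □

The null space in (3) depends on $V$ and not on the functions chosen to generate it. We can therefore change the basis at each scale, so that no information is lost in the limit. For a fixed center, the limit space below is the one studied by de Boor and Ron [9]. We need moving centers.

**Lemma 6** *Let $z^k\to\bar x$ and $\Delta_k\to0^+$ be any sequences. Along a subsequence, there are bases $\psi_{k,1},\dots,\psi_{k,s}$ of $V$ such that the functions*

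$$w_{k,j}(u)=\psi_{k,j}(z^k+\Delta_ku)-\psi_{k,j}(z^k)$$

*converge, uniformly on bounded sets, to linearly independent polynomials $w_1,\dots,w_s$.*

*Proof.* Consider the subspace of functions in $V$ whose derivatives of orders $1,\dots,D$ vanish at $\bar x$. These subspaces decrease with $D$, and their intersection is $\{0\}$ by (H3). Since $V$ is finite dimensional, we can fix a $D$ for which the subspace is $\{0\}$.

Let $T_k\psi$ be the Taylor polynomial of degree $D$, at $u=0$, of $\psi(z^k+\Delta_ku)-\psi(z^k)$. Its coefficients are $\Delta_k^{|\iota|}\partial^\iota\psi(z^k)/\iota!$ for the multi-indices $1\le|\iota|\le D$. Give polynomials the Euclidean norm of their coefficients, and fix a norm on $V$. By the choice of $D$ and continuity of the derivatives, there is $\sigma>0$ such that

$$\|T_k\psi\|\ge\sigma\Delta_k^D\|\psi\|\quad\text{for all $\psi\in V$ and all large $k$}.$$

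Choose the basis so that $T_k\psi_{k,1},\dots,T_k\psi_{k,s}$ are orthonormal. Then $\|\psi_{k,j}\|\le\sigma^{-1}\Delta_k^{-D}$. On bounded sets, Taylor's theorem gives

$$w_{k,j}-T_k\psi_{k,j}=O(\Delta_k^{D+1}\|\psi_{k,j}\|)=O(\Delta_k).$$

A subsequence of the orthonormal families converges to an orthonormal family. □

The *Clarke tangent cone* $T_C(\bar x)$ consists of the vectors $p$ with the following property [7]: whenever $y^k\to\bar x$ in $\Omega$ and $\Delta_k\to0^+$, there are $p_k\to p$ with $y^k+\Delta_kp_k\in\Omega$.

**Lemma 7** *Let $s<n$ and $\bar x\in\Omega$, and suppose that $\nabla f(\bar x)^Tp\ne0$ for some $p\in T_C(\bar x)$. For every $\Gamma>0$ there is $\varepsilon>0$ such that*

$$\mu\big\{U:\ \|P_{\ker A(z,\Delta,U)}\nabla f(z)\|>\varepsilon\big\}\ge\tfrac12 \tag{9}$$

*whenever $\|z-\bar x\|<\varepsilon$, $0<\Delta<\varepsilon$ and $\operatorname{dist}(z,\Omega)\le\Gamma\Delta$.*

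*Proof.* Otherwise, for each $k\ge1$ some pair $(z^k,\Delta_k)$ violates the statement with $\varepsilon=1/k$. Choose $b_k$ with $\|b_k\|\le\Gamma$ and $z^k+\Delta_kb_k\in\Omega$. Pass to a subsequence along which $b_k\to b$ and Lemma 6 applies.

Since $p\in T_C(\bar x)$, there are $p_k\to p$ with $z^k+\Delta_k(b_k+p_k)\in\Omega$. Every function in $V$ vanishes on $\Omega$, so $w_{k,j}(b_k+p_k)=w_{k,j}(b_k)$. In the limit,

$$w_j(b+p)=w_j(b),\qquad j=1,\dots,s.$$

The linear function $\ell(u)=\nabla f(\bar x)^Tu$ has $\ell(b+p)\neq\ell(b)$. Hence $w_1,\dots,w_s,\ell$ are linearly independent.

Because $s+1\le n$, Lemma 5 shows that the matrix $G$ of the values of these functions at $u_1,\dots,u_n$ has full row rank for almost every $U$. Fix such a $U$. Let $G_k$ be the corresponding matrix for $w_{k,1},\dots,w_{k,s}$ and $\nabla f(z^k)^Tu$. Since $G_k\to G$, for large $k$ there are solutions $a^k$ of

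$$G_ka^k=(0,\dots,0,1)^T$$

that form a bounded sequence. By (3), the first $s$ equations say that $Ua^k\in\ker A(z^k,\Delta_k,U)$. The last says that $\nabla f(z^k)^TUa^k=1$. Therefore

$$\|P_{\ker A(z^k,\Delta_k,U)}\nabla f(z^k)\|\ge1/\|Ua^k\|>1/k$$

for all large $k$. This holds for $\mu$-almost every $U$. By dominated convergence the probabilities in (9) tend to one, a contradiction. □

The next theorem uses no constraint qualification.

**Theorem 2** *Assume (H1)–(H4).*

*(a) If $s\ge n$, then almost surely $d_k=0$ at every iteration, whatever the objective. In particular, a run started at a feasible point never leaves it.*

*(b) If $s<n$, then almost surely the following holds. Suppose that the run is bounded, and that along some infinite set $\mathcal K$ we have $x^k\to\bar x\in\Omega$ and $\operatorname{dist}(z^k,\Omega)=O(\Delta_k)$. Then $\nabla f(\bar x)$ is orthogonal to $T_C(\bar x)$.*

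*Proof.* (a) Take independent $\psi_1,\dots,\psi_n\in V$. For fixed $z$ and $\Delta$, the functions $\psi_j(z+\Delta u)-\psi_j(z)$ are independent, since $V$ contains no nonzero constant. By Lemma 5 and (3), $\ker A(z,\Delta,U)=\{0\}$ for almost every $U$. Conditioning on $\mathcal G_k$ gives $d_k=0$ almost surely, for each $k$.

(b) Let $S$ be the set of feasible points $x$ at which $\nabla f(x)$ is not orthogonal to $T_C(x)$. For each positive integer $\Gamma$, Lemma 7 provides an open ball around every point of $S$. Choose countably many of these balls that cover $S$.

Fix $\Gamma$, one of its balls $B$ with radius $\varepsilon$, and a positive integer $i$. Let $E_k\in\mathcal G_k$ be the event that iteration $k$ reaches Step 3 with

$$z^k\in B,\qquad\Delta_k<\varepsilon,\qquad\operatorname{dist}(z^k,\Omega)\le\Gamma\Delta_k,\qquad h_k\le1/i.$$

Let $E_k'\in\mathcal G_{k+1}$ be the event that, in addition, $\|P_{\ker A_k}\nabla f(z^k)\|>\varepsilon$. By (9), $\mathbb P(E_k'\mid\mathcal G_k)\ge1/2$ on $E_k$.

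Lévy's extension of the Borel-Cantelli lemma [17, Section 12.15] states that, almost surely, $E'_k$ occurs infinitely often if $\sum_k\mathbb P(E'_k\mid\mathcal G_k)=\infty$. There are countably many triples $(\Gamma,B,i)$. So, outside a single null set and for all of these triples, $E_k'$ occurs infinitely often whenever $E_k$ does.

Take a run outside this null set, with $\mathcal K$ and $\bar x$ as in the statement, and suppose that $\bar x\in S$. Choose $\Gamma$ with $\operatorname{dist}(z^k,\Omega)\le\Gamma\Delta_k$ on $\mathcal K$, and one of its balls $B$ containing $\bar x$. Since $z^k\to\bar x$ on $\mathcal K$, for every $i$ the event $E_k$ occurs infinitely often, and so does $E_k'$. Letting $i$ grow, we obtain a subsequence with $h_k\to0$ and $\|d_k\|>\varepsilon-e_k$. By (6), this contradicts Lemma 4. □

### 4.3 Convergence to a Karush-Kuhn-Tucker point

**Theorem 3** *Assume (H1)–(H4) and $s<n$, and let $\gamma>0$ and $\theta\in(0,1)$. Almost surely, if the run is bounded, the following statements hold.*

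*(a) If $\Delta_k\ge\gamma h(z^k)$ for all $k$, then every feasible accumulation point that satisfies (2) is a KKT point.*

*(b) If $\Delta_k\ge\gamma\min\{h(z^k),k^{-\theta}\}$ for all $k\ge1$, and (2) holds at every feasible point, then some accumulation point is a KKT point.*

*Proof.* Suppose that (2) holds at $\bar x$, and let $p\in\ker J_c(\bar x)$. For $y\to\bar x$ in $\Omega$ and $\Delta\to0^+$ we have $h(y+\Delta p)=o(\Delta)$, and hence $\operatorname{dist}(y+\Delta p,\Omega)=o(\Delta)$. Thus $\ker J_c(\bar x)\subset T_C(\bar x)$. By Theorem 2(b) and (2), $\bar x$ is a KKT point as soon as $x^k\to\bar x$ along a subsequence on which $h(z^k)=O(\Delta_k)$. This proves (a).

For (b), Lemma 2 gives a subsequence with $h(z^k)\le h_k<k^{-\theta}$. On it $\Delta_k\ge\gamma h(z^k)$, and a further subsequence converges to a feasible point. □

**Remark 2** The bound on the radii in (b) needs no change to DFF. It holds if one takes the largest radius allowed by (5), with $\delta_k=(k+1)^{-\theta}$. The bound in (a) holds if, moreover, restoration is continued until $h(z^k)\le\delta_k$. Neither bound restricts the radius when $z^k$ is feasible.

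Under constant rank we can quantify the passage from $s=r$ to $s=n$. The random null space retains, on average, the fraction $(n-s)/(n-r)$ of the squared projected gradient.

**Proposition 1** *Assume (H3) and $s\le n$. Let $J_c$ have constant rank $r<n$ near $\bar x\in\Omega$, and put $T=\ker J_c(\bar x)$. Let $U$ have a distribution $\mu$ as in (H4) that is invariant under $U\mapsto QU$ for all orthogonal $Q$. Then, for every $v\in\mathbb R^n$,*

$$\lim_{z\to\bar x,\ \Delta\to0^+}\mathbb E\,\|P_{\ker A(z,\Delta,U)}v\|^2=\frac{n-s}{n-r}\,\|P_Tv\|^2 .$$

*Proof.* It suffices to consider sequences $(z^k,\Delta_k)$ for which the conclusion of Lemma 6 holds. By Lemma 5 and (3), for almost every $U$ the null spaces converge to

$$K(U)=\Big\{Ua:\ \sum_ia_iw_j(u_i)=0,\ j=1,\dots,s\Big\},$$

which has dimension $n-s$. Since the simplex Jacobians converge to $J_c(\bar x)$, we have $K(U)\subset T$.

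Let $p\in T$. By constant rank, the vector field $y\mapsto P_{\ker J_c(y)}p$ is smooth near $\bar x$. It equals $p$ at $\bar x$, and its flow preserves $c$. In time $\Delta_k$ the flow carries $z^k+\Delta_ku$ to $z^k+\Delta_k(u+p+o(1))$. Hence $w_j(u+p)=w_j(u)$ for all $u$.

If $Q$ is orthogonal and fixes $T^\perp$ pointwise, then $Qu-u\in T$, so $K(QU)=QK(U)$. The symmetric matrix $\mathbb E P_{K(U)}$ therefore commutes with all such $Q$. It vanishes on $T^\perp$ and has trace $n-s$, so it equals $\frac{n-s}{n-r}P_T$. Dominated convergence completes the proof. □

## 5 Examples

Theorem 2(a) shows that $s<n$ cannot be removed from Theorem 3. In the first three examples below, $m<n$ and the error bound holds globally. Each violates just one of the other hypotheses.

### 5.1 A fixed stencil

Let $n=3$, $f(x)=\|x\|^2$ and $c(x)=(x_1-x_2,(x_1-x_2)^2)$. The Jacobian has constant rank one, and the origin is the only KKT point. Use forward differences, that is, $U_k=I$. The rows of $A(z,\Delta,I)$ are

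$$(1,-1,0)\qquad\text{and}\qquad2(z_1-z_2)(1,-1,0)+\Delta(1,1,0).$$

For every $\Delta>0$ the null space is the $x_3$-axis. A run started at $(1,1,0)$ stays feasible and keeps $x_1=x_2=1$, whatever the radii. The substitution of $U^{-1}x$ for $x$ gives such an example for any other fixed stencil $U$.

### 5.2 Exact derivatives and small radii

Let $n=3$ and

$$f(x)=x_2^2+x_3^2,\qquad c(x)=(x_1,\ x_1x_2).$$

The feasible set is the plane $x_1=0$, and the origin is the only KKT point. Start at $x^0=(\xi,1,0)$ with $\xi>0$. Take $\beta\ge1$, and let the restoration phase multiply $x_1$ by $\lambda=(1-\alpha)/2$. This step multiplies $h$ by $\lambda$ and leaves $f$ unchanged, so it meets all the requirements of Step 2.

The first row of $A_k$ is $(1,0,0)$, so Step 3 does not change $x_1$, and $z_1^k=\xi\lambda^{k+1}$. Since $f$ never increases, $(x_2^k,x_3^k)$ stays in the unit disc. Every run is therefore bounded. We compare three ways of computing $A_k$.

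*Exact derivatives.* The null space of $J_c(z^k)$ is the $x_3$-axis. By induction $d_k=0$ for all $k$, and the iterates converge to the non-KKT point $(0,1,0)$.

*Random stencils with $\Delta_k=h(z^k)$.* By Theorem 3(a), the iterates converge almost surely to the solution.

*Any stencils with $\Delta_k\le h(z^k)^{1+\nu}$, where $\nu>0$.* The second row of $A_k$ is $(z_2^k,z_1^k,0)+\Delta_kw^T$, where $w^Tu_i=(u_i)_1(u_i)_2$, and hence $\|w\|\le\Lambda$. The step $p=x^{k+1}-z^k$ lies in $\ker A_k$ and has $p_1=0$ and $\|p\|\le2$. Using $h(z^k)\le\sqrt2\,z_1^k$, we get

$$|x_2^{k+1}-x_2^k|\le\frac{2\Lambda\Delta_k}{z_1^k}\le2\sqrt2\,\Lambda\big(\sqrt2\,\xi\lambda^{k+1}\big)^\nu .$$

For small $\xi$ these bounds add up to less than $1/2$. Then $x_2^k\ge1/2$ for all $k$, and no accumulation point is a KKT point. So the exponent one in the condition $\Delta_k\ge\gamma h(z^k)$ cannot be increased.

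### 5.3 Infinitely differentiable constraints

Fix any distribution $\mu$ as in (H4) and any prescribed radii $\Delta_k\to0$. Let $n=4$ and

$$f(x)=x_2,\qquad c(x)=\big(x_1,\ x_2\chi_0(x_1),\ x_2\chi_1(x_1)\big),$$

where $\chi_0,\chi_1$ are even $C^\infty$ functions vanishing at $0$. The feasible set is the hyperplane $x_1=0$, and the origin is not a KKT point. We choose $\chi_0,\chi_1$ so that the run started at the origin stays there with probability at least $1/2$.

Since $\mu$ has a density, there are $\epsilon_k\in(0,1)$ with $\mu\{\min_i|(u_i)_1|<\epsilon_k\}\le2^{-k-2}$. With probability at least $1/2$, for every $k$ and every column $u_i$ of $U_k$,

$$|\Delta_k(u_i)_1|\in I_k:=[\epsilon_k\Delta_k,\Delta_k]. \tag{10}$$

Let $a_0=\max_k\Delta_k$ and $a_1=a_0/2$. Choose $a_{j+2}\in(0,a_{j+1}/2)$ smaller than $\epsilon_k\Delta_k$ for the finitely many $k$ with $\Delta_k>a_{j+1}$. If $a_{j+1}<\Delta_k\le a_j$, then $I_k\subset[a_{j+2},a_j]$. Hence each $I_k$ lies in one of the intervals $Q_l=[a_{2l+3},a_{2l}]$.

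The intervals $Q_l$ with indices of the same parity are disjoint and accumulate only at $0$. Take even $C^\infty$ functions $\varphi_l$ with compact support that vanish near $0$, equal one on $Q_l$, and vanish on the other intervals of the same parity. Choose $\gamma_l>0$ with $\|\gamma_l\varphi_l\|_{C^l}\le2^{-l}$, and put

$$\chi_0=\sum_{l\text{ even}}\gamma_l\varphi_l,\qquad\chi_1=\sum_{l\text{ odd}}\gamma_l\varphi_l .$$

These functions are $C^\infty$, and on each $I_k$ one of them is a positive constant.

Suppose that (10) holds and $x^k=0$. On the interpolation set, $c_2$ or $c_3$ coincides with a positive multiple of $f$. So $g_k=(0,1,0,0)^T$ lies in the row space of $A_k$, which gives $d_k=0$ and $x^{k+1}=0$. Thus analyticity cannot be replaced by $C^\infty$ smoothness.

### 5.4 Rigid configurations

The three regimes all occur in a familiar family. Take $q$ points $y_1,\dots,y_q$ in the plane, and impose all the constraints $\|y_i-y_j\|^2=\ell_{ij}^2$, with distances taken from a noncollinear configuration. Then $n=2q$. The constraints are independent as functions, so $s=q(q-1)/2$. Near the feasible set, $\ker J_c$ consists of the infinitesimal rigid motions. So the rank is constantly $r=2q-3$, and (2) holds by the rank theorem.

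| $q$ | Relation | Arbitrary poised sets | Random sets |
|---|---|---|---|
| $3$ | $s=r$ | KKT, Theorem 1(a) | KKT, Theorem 1(a) |
| $4$ | $r<s<n$ | can fail, Theorem 1(b) | KKT almost surely, Theorem 3 |
| $\ge5$ | $s\ge n$ | can fail, Theorem 1(b) | no optimization step, Theorem 2(a) |

## 6 Conclusions

When the interpolation sets are only required to be uniformly poised, the KKT theorem of [10] is essentially optimal. Apart from the trivial case $r=n$, the only redundancy it can tolerate is linear dependence with constant coefficients.

With random sets and analytic constraints, the method goes further than its version with exact derivatives. If $s<n$ and the radii are at least proportional to the infeasibility, bounded runs need only the error bound, which is already required for restoration steps to exist. If $s\ge n$, the optimization phase almost surely never moves.

The positive results are asymptotic. They give no rate of convergence, and they do not justify a stopping test based on a single random null space. It remains to study inequality constraints, and stencil distributions without a density, such as random orthonormal frames.
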